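\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Schr\"odinger bridges via noisy normalizing flows:\\ two exact noise levels and a sharp sampling threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The density of a stochastic flow is an average of change-of-variables formulas over the noise. This average has been regarded as an obstacle to training a Schr\"odinger bridge with the likelihood loss of a continuous normalizing flow. We show that the obstacle disappears at exactly two levels of the simulated noise. For bridge noise $\sigma$ and terminal penalty $\alpha$, they are $\nu_\pm=\sqrt{\sigma^2+\alpha/2}\pm\sqrt{\alpha/2}$. At these levels the relaxed bridge functional is, up to a constant, the expected cost of a single trajectory, and no score appears. At any other level it has no unbiased mini-batch estimator. A fixed convex combination of the two trained drifts recovers the relaxed bridge, with a total variation bound whose constant is independent of the dimension, the data and $\alpha$. We also analyze the loss in which the average is replaced by $M$ noise paths. At noise $\sigma$, its minimizers converge to the bridge if and only if $M/\alpha\to\infty$. At vanishing noise $\nu$, their marginals converge to those of the bridge with $\sigma^4=\lim 2\alpha\nu^2/M$.
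\end{abstract}

\noindent\textbf{\textit{Mathematics Subject Classification:}} 49Q22; 60H10; 68T07

\section{Introduction}

Many generative models learn a dynamics that carries the data to a Gaussian. For deterministic dynamics, continuous normalizing flows (CNFs) \cite{node} have a convenient loss, because the likelihood of a sample can be computed along its own trajectory. Adding the kinetic energy gives OT-Flow \cite{otflow}, which approximates optimal transport. The stochastic counterpart of optimal transport is the Schr\"odinger bridge problem (SBP) \cite{leonard}, and one would like to train it in the same way.

Let $\rho_0$ be the data density on $\R^d$ and $\gamma$ the standard Gaussian density. The SBP at noise level $\sigma>0$ is
\begin{equation}\label{sbp}
\min_{\rho,v}\ \frac12\int_0^T\!\!\int|v|^2\rho\,dx\,dt\quad\text{s.t.}\quad\partial_t\rho+\nabla\cdot(\rho v)=\sigma^2\Delta\rho,\quad\rho|_{t=0}=\rho_0,\quad\rho_T=\gamma .
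\end{equation}
Jing, Li and Zhang \cite{jlz} drop the last constraint and minimize
\begin{equation}\label{relaxed}
F_\alpha(\rho,v)=\frac12\int_0^T\!\!\int|v|^2\rho\,dx\,dt+\alpha\,\KL(\rho_T\|\gamma).
\end{equation}
On a bounded domain they prove $\Gamma$-convergence to the SBP as $\alpha\to\infty$. Soft constraints of this kind are also studied in \cite{garg,ma}.

To evaluate \eqref{relaxed} one needs $\rho_T$. The stochastic flow $x\mapsto X_t(x)$ of
\begin{equation}\label{sde}
dX_t=u(X_t,t)\,dt+\sqrt2\,\nu\,dW_t
\end{equation}
gives it as an average over the noise:
\begin{equation}\label{avg}
\rho_t(y)=\E_W\rho^W_t(y),\qquad\rho_t^W(X_t(x))=\frac{\rho_0(x)}{\det\nabla X_t(x)} .
\end{equation}
In \cite[Section 3]{jlz} this formula is written down for $\nu=\sigma$ and then set aside, since the expectation couples different trajectories inside the logarithm. The authors pass to the ODE with the same marginals, which is the case $\nu=0$. However, the same marginals can be produced at every noise level. This raises a question: \emph{at which simulated noise levels, and with how many noise paths, does the change-of-variables loss solve the SBP?}

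Existing losses handle the unknown score $\nabla\log\rho$ in other ways. In \cite{jlz} it is integrated backward from $\nabla\log\gamma$. This takes second derivatives of the network, and it gives the true score only when $\rho_T=\gamma$. Zhou, Osher and Li \cite{zol} integrate it forward, which requires $\nabla\log\rho_0$. Likelihood training \cite{clt} couples two networks in a bound that is tight when one process reverses the other. Dual objectives \cite{light} need a normalizing integral of the potential. The closest work is that of Hodgkinson et al.\ \cite{hodg}, who train an SDE as a CNF conditionally on the noise, and of Huang, Lim and Courville \cite{hlc}, who identify the gap in such bounds as a score matching loss.

In this work we use that gap instead of trying to close it. It is a Fisher information, and a Fisher information is also what distinguishes the SBP from optimal transport. Our results are as follows.
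\begin{itemize}
\item At the two levels $\nu_\pm=\sqrt{\sigma^2+\alpha/2}\pm\sqrt{\alpha/2}$, the functional $F_\alpha$ equals, up to a constant, the OT-Flow loss with a different weight on the log-determinant (Theorem \ref{thm:exact}). This holds for every drift and every $\alpha$, and the loss uses only samples of $\rho_0$.
\item At every other level, including $\nu=0$ and $\nu=\sigma$, no estimator based on a fixed number of data points is unbiased (Theorem \ref{thm:only}).
\item Two independent trainings with total excess loss $\eps$ give a diffusion within $9\sqrt\eps/\sigma$ of the relaxed bridge, in total variation on path space (Theorem \ref{thm:stable}). No score matching stage is needed.
\item Suppose instead that \eqref{avg} is approximated with $M$ noise paths, and that the data are regular. At $\nu=\sigma$ the method is consistent if and only if $M/\alpha\to\infty$ (Theorem \ref{thm:threshold}). As $\nu\to0$, the marginals converge to optimal transport, converge to a Schr\"odinger bridge, or escape to infinity, according as $\alpha\nu^2/M$ tends to zero, a positive number, or infinity (Theorem \ref{thm:phase}).
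\end{itemize}

Several ingredients are borrowed. The Fisher information form of the SBP is in \cite{cgp}. Lagrangians containing the divergence of the drift go back to Guerra and Morato \cite{gm}, and the freedom to change the diffusion constant goes back to Davidson \cite{davidson}, both in stochastic mechanics. The integration by parts is that of score matching \cite{hyv}. Theorem \ref{thm:only} uses Halmos's observation that unbiasedly estimable functionals are polynomial \cite{halmos}. For a fixed model, the $1/M$ expansion of an importance-weighted bound is known \cite{domke}. Here the drift is optimized and changes with $M$, so we need lower bounds that hold uniformly in the drift.

Section \ref{sec:prelim} collects background, and Section \ref{sec:flow} derives the identities for the stochastic flow. Section \ref{sec:alg} presents the exact losses and the algorithm. Section \ref{sec:conv} analyzes the Monte Carlo loss, and Section \ref{sec:ex} works out a Gaussian example.

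\section{Preliminaries}\label{sec:prelim}

Throughout, $\rho_0$ has finite second moment and finite entropy $H(\rho_0)=\int\rho_0\log\rho_0$. We write $\iint$ for the integral over $\R^d\times[0,T]$. The class $\cU$ of trainable drifts consists of the smooth vector fields on $\R^d\times[0,T]$ with bounded spatial gradient.

\subsection{Diffusions of finite energy}

For a narrowly continuous curve $\rho$ of probability measures, let $s=\nabla\log\rho$ and $I(\rho_t)=\int|s|^2\rho_t$. Set
\begin{equation}\label{fisher}
\cI(\rho)=\int_0^TI(\rho_t)\,dt=\sup_{\zeta\in C_c^\infty}\Big\{-\iint(2\nabla\cdot\zeta+|\zeta|^2)\rho\Big\},
\end{equation}
\[
\cE(\rho,u)=\frac12\iint|u|^2\rho,\qquad\cA_\nu(\rho,f)=\cE(\rho,f)+\frac{\nu^4}2\cI(\rho),\qquad \cA_0=\cE .
\]
The functionals $\cE$ and $\cI$ are convex in $(\rho,\rho u)$ and lower semicontinuous for convergence in distributions. The entropy is convex, and it is narrowly lower semicontinuous under a second moment bound.

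A \emph{finite-energy solution at level $\nu$} is a pair $(\rho,u)$ with $\cE(\rho,u)<\infty$ that solves $\partial_t\rho+\nabla\cdot(\rho u)=\nu^2\Delta\rho$ weakly, starting from $\rho_0$. Its hypothetical velocity, in the terminology of \cite{jlz}, is $f=u-\nu^2s$. It satisfies $\partial_t\rho+\nabla\cdot(\rho f)=0$. Let $Q_\nu$ be the law of $X_0+\sqrt2\nu W$ with $X_0\sim\rho_0$.

The following facts are known. Part (a) combines the superposition principle \cite{trevisan} with Girsanov's theorem. For part (b), see \cite{follmer,ccgl}.

\begin{proposition}\label{prop:known}
Let $\nu>0$ and let $(\rho,u)$ be a finite-energy solution at level $\nu$.

(a) Equation \eqref{sde} has a weak solution with marginals $\rho$, and its law $P$ satisfies $2\nu^2\KL(P\|Q_\nu)=\cE(\rho,u)$. Conversely, if $P$ starts from $\rho_0$ and $\KL(P\|Q_\nu)<\infty$, its marginals belong to a solution of energy at most $2\nu^2\KL(P\|Q_\nu)$.

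(b) One has $\cI(\rho)<\infty$ and $H(\rho_T)-H(\rho_0)=\iint f\cdot s\,\rho$. Consequently
\begin{equation}\label{split}
\cE(\rho,u)=\cA_\nu(\rho,f)+\nu^2\big(H(\rho_T)-H(\rho_0)\big).
\end{equation}
\end{proposition}

Nothing is lost by restricting to trainable drifts.

\begin{proposition}\label{prop:dense}
In the setting of Proposition \ref{prop:known}, there are $u_n\in\cU$ whose marginals $\rho^n$ and velocities $f_n$ at level $\nu$ satisfy
\[
\cE(\rho^n,f_n)\to\cE(\rho,f),\quad\cI(\rho^n)\to\cI(\rho),\quad H(\rho_T^n)\to H(\rho_T),\quad W_2(\rho^n_T,\rho_T)\to0 .
\]
\end{proposition}

The proof is in Appendix \ref{app}.

\subsection{Schr\"odinger bridges}

By Proposition \ref{prop:known}(a), minimizing $F_\alpha$ is equivalent to minimizing
\[
\mathsf F_\alpha(P)=2\sigma^2\KL(P\|Q_\sigma)+\alpha\,\KL(P_T\|\gamma)
\]
over path measures starting from $\rho_0$. This functional is strictly convex and has compact sublevel sets. Its unique minimizer $P^\alpha$ is the \emph{relaxed bridge}, with marginals $\rho^\alpha$ and drift $v^\alpha$. We write $P^*$, $v^*$ and $\cE^*$ for the law, the drift and the cost of the solution of \eqref{sbp}. Any cluster point of $P^\alpha$ as $\alpha\to\infty$ has terminal law $\gamma$, so lower semicontinuity gives $\min F_\alpha\uparrow\cE^*$.

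By \eqref{split}, the marginals and velocity of the bridge form the unique minimizer of $\cA_\sigma$ among solutions of the continuity equation from $\rho_0$ to $\gamma$. For $\sigma=0$ the unique minimizer is the optimal transport geodesic, which we call the bridge at level $0$. One has $\min\cA_\sigma\to\min\cA_0$ as $\sigma\to0$ \cite{cdps}.

The analysis of the Monte Carlo loss needs more regularity.

\begin{definition}
A \emph{regular curve} is a solution $(\rho,f)$ of the continuity equation from $\rho_0$ to $\gamma$, with bounded second moments, such that $\rho$ is smooth and positive and $f,s\in\cU$. The data satisfy \emph{(R)} if $\rho_0=e^{-U_1-U_2}$, where $U_1$ is smooth and uniformly convex, $U_2$ is smooth and Lipschitz, and $\nabla^2\log\rho_0$ is bounded.
\end{definition}

Condition (R) holds for any compactly supported law convolved with a Gaussian, such as the mixture in \cite[Section 6.1]{jlz}. For a regular curve and any $\nu$, the drift $f+\nu^2s$ lies in $\cU$ and produces the marginals $\rho$ at level $\nu$.

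\begin{proposition}\label{prop:regular}
Under (R), the bridge at any level $\sigma>0$ is a regular curve. Moreover $v^*=\nabla\Phi$, where $\partial_t\Phi+\frac12|\nabla\Phi|^2+\sigma^2\Delta\Phi=0$.
\end{proposition}

This is also proved in Appendix \ref{app}.

\section{Governing equations of the stochastic flow}\label{sec:flow}

Fix $u\in\cU$ and $\nu>0$. Since the noise is additive, $X_t$ is a diffeomorphism for every path $W$, and
\[
\ell_t(x):=\log\det\nabla X_t(x)=\int_0^t\nabla\cdot u(X_r(x),r)\,dr ,
\]
exactly as for a CNF. Unless stated otherwise, $X_0\sim\rho_0$ is independent of $W$. The density $\rho$ is smooth and positive for $t>0$.

\begin{proposition}\label{prop:gap}
One has $\E\ell_T=-\iint u\cdot s\,\rho$ and
\[
\E\,\KL(\rho^W_T\|\gamma)=\KL(\rho_T\|\gamma)+\nu^2\cI(\rho).
\]
\end{proposition}
\begin{proof}
Since $\cI(\rho)<\infty$, we have $\rho_tu_t\in W^{1,1}$ for a.e.\ $t$. Integration by parts gives the first identity. By \eqref{avg}, $\E H(\rho_T^W)=H(\rho_0)-\E\ell_T$. Proposition \ref{prop:known}(b) then gives
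\[
\E H(\rho^W_T)-H(\rho_T)=\iint(u-f)\cdot s\,\rho=\nu^2\cI(\rho).
\]
The remaining part of the divergence is linear in the density.
\end{proof}

The second identity is a form of the variational gap of \cite{hlc}. For Section \ref{sec:conv} we need finer information on the ratio
\[
w=\frac{\rho_T^W(Y)}{\rho_T(Y)} .
\]
We consider it under the law $\Pi$ for which $Y\sim\rho_T$ is independent of $W$. Then $w\Pi$ is the law of $(X_T,W)$. We write $\cV=\E_\Pi(w-1)^2$ for its variance.

Let $B_r=W_{T-r}-W_T$ and $Z_r=X_{T-r}(X_T^{-1}(Y))$. Under $\Pi$, the process $B$ is a Brownian motion, and
\[
dZ_r=-u(Z_r,T-r)\,dr+\sqrt2\nu\,dB_r,\qquad Z_0=Y .
\]

\begin{proposition}\label{prop:mart}
Assume (R). The martingale $w_r=\E_\Pi[w\mid Y,B|_{[0,r]}]$ satisfies $w_0=1$ and
\[
dw_r=\sqrt2\,\nu\,w_r\,s(Z_r,T-r)\cdot dB_r .
\]
Under $w_r\Pi$, the point $Z_r$ has density $\rho_{T-r}$.
\end{proposition}
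\begin{proof}
The Jacobian of $Y\mapsto Z_r$ is $J_r=\exp(-\int_0^r\nabla\cdot u(Z_q,T-q)\,dq)$, and $\rho^W_T(Y)=\rho^W_{T-r}(Z_r)J_r$. The random density $\rho^W_{T-r}$ is independent of $(Y,B|_{[0,r]})$. Hence
\[
w_r=\rho_{T-r}(Z_r)J_r/\rho_T(Y).
\]
It\^o's formula and the Fokker--Planck equation give the first claim. The change of variables $Y\mapsto Z_r$ gives the second.
\end{proof}

\begin{proposition}\label{prop:var}
Let $(\rho,f)$ be a regular curve and $\nu(t)$ a smooth positive function. Run \eqref{sde} with noise $\nu(t)$ and drift $f+\nu^2s$, and put $m_t=\E[(\rho_t^W)^2]/\rho_t\ge\rho_t$. For bounded $\zeta$,
\begin{equation}\label{fk}
\int\zeta\,m_t=\E\Big[\zeta(\tilde X_t)\exp\Big(-2\int_0^t\nu^2\Delta\log\rho(\tilde X_r,r)\,dr\Big)\Big],
\end{equation}
where $d\tilde X=(f-\nu^2s)\,dt+\sqrt2\nu\,dW$ and $\tilde X_0\sim\rho_0$. For constant $\nu$ it follows that
\begin{equation}\label{varbound}
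\cV\le\exp\Big(2\nu^2\int_0^T\|\Delta\log\rho_t\|_\infty dt\Big)-1,\qquad\lim_{\nu\to0}\frac{\cV}{2\nu^2}=\cI(\rho).
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{avg}, $\int\zeta m_t=\E[\zeta(X_t)\rho_0(X_0)e^{-\ell_t}/\rho_t(X_t)]$. It\^o's formula gives
\[
d\big(\ell_t+\log\rho_t(X_t)\big)=\nu^2\big(2\Delta\log\rho+|s|^2\big)dt+\sqrt2\nu\,s\cdot dW .
\]
So the ratio is the exponential in \eqref{fk} times the stochastic exponential of $-\sqrt2\int\nu s\cdot dW$. The latter is a martingale, because $u$ and $s$ grow at most linearly. Girsanov's theorem yields \eqref{fk}.

Since $1+\cV=\int m_T$, the bound in \eqref{varbound} follows. As $\nu\to0$, $\tilde X$ converges to the flow of $f$, which has marginals $\rho$. The limit follows from $-\iint\rho\,\Delta\log\rho=\cI(\rho)$.
\end{proof}

\section{The score-free machine learning framework}\label{sec:alg}

This section does not use (R). In particular, nothing is assumed about the smoothness or the support of the data.

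\subsection{Training at the two exact noise levels}

A drift $u\in\cU$, simulated at level $\nu$, parametrizes the following competitor in \eqref{relaxed}:
\begin{equation}\label{param}
(\rho,v),\qquad v=u+\delta s,\qquad\delta=\sigma^2-\nu^2 .
\end{equation}
The case $\nu=\sigma$ is the direct parametrization, and $\nu=0$ is that of \cite{jlz}. Consider the single-trajectory loss
\[
\cL_\nu(u)=\E\Big[\frac12\int_0^T|u(X_t,t)|^2dt-(\alpha+\delta)\,\ell_T-\alpha\log\gamma(X_T)\Big].
\]

\begin{theorem}\label{thm:exact}
For all $\alpha,\sigma,\nu>0$ and $u\in\cU$,
\begin{equation}\label{master}
F_\alpha(\rho,v)=\cL_\nu(u)+\alpha H(\rho_0)+\Big(\frac{(\sigma^2-\nu^2)^2}{2}-\alpha\nu^2\Big)\cI(\rho).
\end{equation}
The last term vanishes exactly at $\nu_\pm=\sqrt{\sigma^2+\alpha/2}\pm\sqrt{\alpha/2}$. At these levels the loss is
\begin{equation}\label{loss}
\cL_\pm(u)=\E\Big[\frac12\int_0^T|u(X_t,t)|^2dt\pm\sqrt{\alpha^2+2\alpha\sigma^2}\;\ell_T-\alpha\log\gamma(X_T)\Big],
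\end{equation}
and $\inf_\cU\cL_\pm+\alpha H(\rho_0)=\min F_\alpha$.
\end{theorem}
\begin{proof}
By Propositions \ref{prop:gap} and \ref{prop:known}(b),
\begin{align*}
\cE(\rho,v)&=\cE(\rho,u)-\delta\,\E\ell_T+\tfrac12\delta^2\cI(\rho),\\
\KL(\rho_T\|\gamma)&=H(\rho_0)-\E\ell_T-\nu^2\cI(\rho)-\E\log\gamma(X_T).
\end{align*}
These give \eqref{master}. The positive roots of $|\sigma^2-\nu^2|=\sqrt{2\alpha}\,\nu$ are $\nu_\pm$. They satisfy $\nu_+\nu_-=\sigma^2$ and $\nu_\pm^2=\sigma^2+\alpha\pm\sqrt{\alpha^2+2\alpha\sigma^2}$, which gives \eqref{loss}.

For the infimum, note that $(\rho^\alpha,v^\alpha-\delta\nabla\log\rho^\alpha)$ is a finite-energy solution at level $\nu$. Approximate it by Proposition \ref{prop:dense}. By \eqref{split} at level $\sigma$,
\begin{equation}\label{convexform}
F_\alpha(\rho,v)=\cA_\sigma(\rho,f)+(\sigma^2+\alpha)H(\rho_T)-\sigma^2H(\rho_0)-\alpha\int\rho_T\log\gamma .
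\end{equation}
Each term on the right converges along the approximation, so $F_\alpha(\rho^n,v_n)\to\min F_\alpha$.
\end{proof}

The loss \eqref{loss} is linear in $\nabla\cdot u$, so it stays unbiased when the divergence is replaced by Hutchinson's estimator. A reference drift $g\in\cU$ is also allowed. If $|v|^2$ is replaced by $|v-g|^2$ in $F_\alpha$, the same computation gives \eqref{master} with $\frac12|u-g|^2+\delta\,\nabla\cdot g$ in place of $\frac12|u|^2$.

Could a more elaborate estimator work at another level? Call $F_\alpha$ \emph{estimable at level $\nu$} if there are $N\in\mathbb N$ and functions $\Psi_u(x_1,\dots,x_N,\omega)$ such that
\[
\E\,\Psi_u(x_1,\dots,x_N,\omega)=F_\alpha(\rho,v)+C(\rho_0)
\]
for all $u\in\cU$ and all finite Gaussian mixtures $\rho_0$. Here $(\rho,v)$ is given by \eqref{param}, the $x_i$ are independent samples of $\rho_0$, and $C(\rho_0)$ does not depend on $u$. The variable $\omega$ is independent auxiliary randomness, and neither its law nor $\Psi_u$ depends on $\rho_0$. The estimator may use any number of noise paths and any derivatives of $u$.

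\begin{theorem}\label{thm:only}
The functional $F_\alpha$ is estimable at level $\nu\ge0$ if and only if $\nu\in\{\nu_-,\nu_+\}$.
\end{theorem}
\begin{proof}
Sufficiency, with $N=1$, is Theorem \ref{thm:exact}. Suppose that $F_\alpha$ is estimable at another level. Take
\[
\rho_0=(1-\theta)\,\mathcal N(0,\mathrm{Id})+\theta\,\mathcal N(0,(2+2\nu^2T)\mathrm{Id}),\qquad0\le\theta\le1,
\]
and the two drifts $u=0$ and $u(x)=x$. For these drifts \eqref{master} also holds at $\nu=0$, by the deterministic change of variables. Now $\E\Psi_u$ is a polynomial in $\theta$, and $\cL_\nu(u)$ is affine in $\theta$. Subtracting the two instances of \eqref{master}, we find that the difference $D(\theta)$ of the two values of $\cI$ is a polynomial.

Let $p_r^\theta=\rho_0*\mathcal N(0,2\nu^2r\,\mathrm{Id})$ and $r(t)=(1-e^{-2t})/2$. For $u=0$ we have $\rho_t=p_t^\theta$. For $u(x)=x$, the variable $e^{-t}X_t$ has density $p^\theta_{r(t)}$, so $I(\rho_t)=r'(t)I(p^\theta_{r(t)})$. Hence, for $0<\theta<1$,
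\[
D(\theta)=\int_{r(T)}^TI(p_r^\theta)\,dr,\qquad D''(\theta)=2\int_{r(T)}^T\!\int\Big|\nabla\frac{p_r^1-p_r^0}{p_r^\theta}\Big|^2p_r^\theta\,dx\,dr .
\]
The variance of the Gaussian $p^1_r$ is at least twice that of $p_r^0$, so $\int|\nabla(p_r^1/p_r^0)|^2p_r^0=\infty$. By Fatou's lemma, $D''(\theta)\to\infty$ as $\theta\downarrow0$. This is impossible for a polynomial.
\end{proof}

\subsection{Recovering the optimal drift}

At level $\nu_\pm$ the optimal drift is $f^\alpha+\nu_\pm^2s^\alpha$, where $f^\alpha$ and $s^\alpha$ are the velocity and the score of the relaxed bridge. Since $\nu_-^2\le\sigma^4/(2\alpha)$, the low-noise training alone approximates the hypothetical velocity field. The drift $v^\alpha=f^\alpha+\sigma^2s^\alpha$ lies on the segment between the two optimal drifts. This leads to Algorithm \ref{alg}.

\begin{algorithm}[h]
\caption{Schr\"odinger bridge from two noisy flows}\label{alg}
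\begin{algorithmic}[1]
\Require samples of $\rho_0$, parameters $\alpha,\sigma,T$, networks $u_-$ and $u_+$
\For{each sign, independently}
\State Simulate $(X_t,\ell_t)$ from the data with drift $u_\pm$ and noise level $\nu_\pm$.
\State Update $u_\pm$ by a stochastic gradient step on \eqref{loss}, and repeat.
\EndFor
\State \Return $\hat v=(\nu_+u_-+\nu_-u_+)/(\nu_++\nu_-)$
\end{algorithmic}
\end{algorithm}

The two networks are trained along different processes, and their combination is run at a third noise level. The errors nevertheless transfer with a universal constant.

\begin{theorem}\label{thm:stable}
Let $u_\pm\in\cU$ have excess losses $\eps_\pm=\cL_\pm(u_\pm)-\inf_\cU\cL_\pm$. Let $\hat P$ be the law of $dX=\hat v\,dt+\sqrt2\sigma\,dW$ with $X_0\sim\rho_0$. Then
\[
\|\hat P-P^\alpha\|_{TV}\le\frac{9\sqrt{\eps_++\eps_-}}{\sigma}.
\]
Moreover $\|P^\alpha-P^*\|_{TV}\le\sigma^{-1}(\cE^*-\min F_\alpha)^{1/2}$, which tends to $0$ as $\alpha\to\infty$.
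\end{theorem}
\begin{proof}
Put $\eps=\eps_++\eps_-$. Let $\rho^\pm,f_\pm,s_\pm,v_\pm$ be associated with $u_\pm$ at level $\nu_\pm$. Let $P^\pm$ be the path measure of $(\rho^\pm,v_\pm)$ at level $\sigma$. By Theorem \ref{thm:exact},
\[
\mathsf F_\alpha(P^\pm)=F_\alpha(\rho^\pm,v_\pm)=\min F_\alpha+\eps_\pm .
\]
For either functional, the average of its values at this point and at the minimizer therefore exceeds its value at their midpoint by at most $\eps_\pm/2$.

We apply this first on path space. Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, so that $\|P-P'\|_{TV}^2\le d_H^2\le\KL$. With $\bar P=(P^\pm+P^\alpha)/2$, the convexity defect of $\KL(\cdot\|Q_\sigma)$ is
\[
\tfrac12\KL(P^\pm\|\bar P)+\tfrac12\KL(P^\alpha\|\bar P)\ge\tfrac14d_H^2(P^\pm,P^\alpha).
\]
Hence
\begin{equation}\label{hell}
d_H^2(P^\pm,P^\alpha)\le\eps_\pm/\sigma^2 .
\end{equation}
The same argument with $P^*$ in place of $P^\pm$ proves the last assertion.

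Next we use \eqref{convexform} in the variables $(\rho,\rho f)$. For $p,q>0$ and vectors $a,b$,
\[
p|a|^2+q|b|^2-\frac{|pa+qb|^2}{p+q}=\frac{pq}{p+q}|a-b|^2\ge\frac{\min(p,q)}2|a-b|^2 .
\]
Apply this to both terms of $\cA_\sigma$. Since the other terms of \eqref{convexform} are convex,
\begin{equation}\label{euler}
\iint D_\pm\min(\rho^\pm,\rho^\alpha)\le4\eps_\pm,\qquad D_\pm:=|f_\pm-f^\alpha|^2+\sigma^4|s_\pm-s^\alpha|^2 .
\end{equation}
The weights $\theta_\pm=\nu_\mp/(\nu_++\nu_-)$ sum to one and satisfy $\theta_\pm\nu_\pm^2=\theta_\mp\sigma^2$. Therefore
\[
\hat v-v^\alpha=\sum_\pm\big[\theta_\pm(f_\pm-f^\alpha)+\theta_\mp\sigma^2(s_\pm-s^\alpha)\big],\qquad|\hat v-v^\alpha|^2\le2(D_++D_-).
\]

Let $G$ be the set of paths on which both densities $dP^\pm/dP^\alpha$ of the absolutely continuous parts are at least $1/4$. By \eqref{hell}, $P^\alpha(G^c)\le4\eps/\sigma^2$. The time marginals of $\mathbf 1_GP^\alpha$ are at most $4\min(\rho^\pm,\rho^\alpha)$ for both signs. With $A_t=\int_0^t|\hat v-v^\alpha|^2(X_r,r)\,dr$, estimate \eqref{euler} gives $\E_{P^\alpha}[A_T\mathbf 1_G]\le32\eps$. Thus
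\[
\eta:=\E_{P^\alpha}\min(A_T/\sigma^2,1)\le36\,\eps/\sigma^2 .
\]

Let $\tau=\inf\{t:A_t\ge\sigma^2\}\wedge T$. Change the drift of $P^\alpha$ to $\hat v$ on $[0,\tau]$ by Girsanov's theorem, which applies because $A_\tau\le\sigma^2$. The new measure $P'$ satisfies $\KL(P^\alpha\|P')=\eta/4$. Since $\hat v$ is Lipschitz, $P'$ agrees with $\hat P$ up to time $\tau$. For any event $S$, Pinsker's inequality gives
\[
P^\alpha(S)\le P'(S\cap\{\tau=T\})+\sqrt{\eta/8}+P^\alpha(\tau<T)\le\hat P(S)+\sqrt{\eta/8}+\eta .
\]
As $\eta\le1$, the last two terms add up to at most $\frac32\sqrt\eta\le9\sqrt\eps/\sigma$.
\end{proof}

\section{Convergence of the Monte Carlo loss}\label{sec:conv}

We now return to the direct use of \eqref{avg}. Condition (R) is assumed in this section.

\subsection{Formulation of the problem}

With $M$ independent noise paths $W_1,\dots,W_M$, the loss is
\[
\cJ_{\alpha,\nu,M}(u)=\cE(\rho,u)+\alpha\,\E\,\KL\Big(\frac1M\sum_{j=1}^M\rho_T^{W_j}\,\Big\|\,\gamma\Big).
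\]
For $M=1$ this is, up to a constant, the OT-Flow loss with noise injected into the trajectories. Let $\phi(z)=z\log z-z+1$, and let $\bar w$ be the average of the $M$ ratios $w$ at a common point $Y$. Then
\begin{equation}\label{Jsplit}
\cJ_{\alpha,\nu,M}(u)=\cE(\rho,u)+\alpha\,\KL(\rho_T\|\gamma)+\alpha G_M,\qquad G_M=\E\phi(\bar w).
\end{equation}

Proposition \ref{prop:gap} says that $G_1=\nu^2\cI(\rho)$. By symmetry $G_M=\E[w\log\bar w]$, where $w$ is the first ratio, and $\bar w\ge w/M$ gives $G_M\ge G_1-\log M$. If the second moments of $\rho_t$ are at most $Cd$, then $I(\rho_t)\ge d/C$ by the Cram\'er--Rao inequality. So at a fixed noise level, a bounded gap requires $M$ to be exponential in $d$. From now on $d$ is fixed.

\subsection{Estimates of the gap}

\begin{proposition}\label{prop:lower}
Let $\phi_M(z)=M^2\phi(1+(z-1)/M)$. For all $u\in\cU$, $\nu>0$, $M\ge1$ and all vector fields $\zeta\in C_c^\infty$,
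\begin{align}
MG_M&\ge\E_\Pi\phi_M(w)\ge\tfrac12\nu^2\cI(\rho),\label{low1}\\
\nu^{-2}MG_M&\ge-\iint(2\nabla\cdot\zeta+|\zeta|^2)\rho-2\sqrt{2T}\,\nu\,\|\zeta\|_\infty\,\cI(\rho).\label{low2}
\end{align}
\end{proposition}
\begin{proof}
Given $Y$, the function $\bar w$ is a probability density with respect to the product of $M$ Wiener measures. Its marginal densities are $1+(w-1)/M$. Entropy relative to a product measure is superadditive, which gives the first inequality.

Define $\underline\phi$ by $\underline\phi(1)=\underline\phi'(1)=0$ and $\underline\phi''(z)=\min(1,1/z)$. Comparing second derivatives gives $\phi_M\ge\underline\phi$. Also $\underline\phi=\phi$ on $[1,\infty)$, while $\underline\phi(z)=\frac12(z-1)^2\ge\frac12\phi(z)$ on $[0,1]$. Since $\E_\Pi\phi(w)=\nu^2\cI(\rho)$, this proves \eqref{low1}.

Apply It\^o's formula to $\underline\phi(w_r)$, using Proposition \ref{prop:mart}. Localization and Jensen's inequality give
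\[
\E_\Pi\underline\phi(w)\ge\nu^2\int_0^T\E_\Pi\big[w_r\min(w_r,1)\,|s|^2\big]dr ,
\]
where fields are evaluated at $(Z_r,T-r)$. Pointwise,
\[
\min(w_r,1)|s|^2\ge\min(w_r,1)(2s\cdot\zeta-|\zeta|^2)\ge2s\cdot\zeta-|\zeta|^2-2(1-w_r)_+|s||\zeta| .
\]
Under $w_r\Pi$ the point $Z_r$ has density $\rho_{T-r}$, so the first two terms give the first term of \eqref{low2}. For the last term, note that
\[
\E_\Pi[w_r(1-w_r)_+^2]\le2\E_\Pi\phi(w_r)\le2\E_\Pi\phi(w)=2\nu^2\cI(\rho).
\]
By Cauchy--Schwarz, $\int_0^T\E_\Pi[w_r(1-w_r)_+|s|]\,dr\le\sqrt{2T}\,\nu\,\cI(\rho)$.
\end{proof}

\begin{proposition}\label{prop:upper}
Fix a regular curve and let $u=f+\nu^2s$. Then $MG_M\le\cV$, and
\[
\limsup_{M\to\infty}MG_M\le\tfrac12\cV\quad(\nu\text{ fixed}),\qquad\limsup_{\nu\to0}\ \sup_{M\ge1}\ \nu^{-2}MG_M\le\cI(\rho).
\]
\end{proposition}
\begin{proof}
The expansion $\phi(1-x)=\sum_{k\ge2}x^k/(k(k-1))$ on $[0,1]$, and the bound $\phi''\le1$ on $[1,\infty)$, give
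\[
\phi(z)\le\tfrac12(z-1)^2+\tfrac12(1-z)_+^3\le(z-1)^2 .
\]
Since $M\E(\bar w-1)^2=\cV$, the first claim follows. It remains to control $R_M=M\E(1-\bar w)_+^3$.

Let $\nu$ be fixed. Given $Y$, the variables $M(\bar w-1)^2$ are uniformly integrable and $\bar w\to1$. Hence $R_M\to0$, by dominated convergence in $Y$.

Now let $\nu\to0$. The Marcinkiewicz--Zygmund inequality gives $R_M\le C\,\E_\Pi|w-1|^3$. By Proposition \ref{prop:mart}, $w=e^{N_T-\langle N\rangle_T/2}$ for a martingale $N$. Gronwall's lemma gives
\[
\langle N\rangle_T\le C\nu^2\big(1+|Y|^2+\sup_r|B_r|^2\big),\qquad Y\sim\gamma .
\]
For small $\nu$ we thus have $\|\log w\|_{L^6}\le C\nu$ and $\E_\Pi w^6\le(\E_\Pi e^{66\langle N\rangle_T})^{1/2}\le C$. Since $|w-1|\le(1+w)|\log w|$, it follows that $R_M\le C\nu^3$. The limit in \eqref{varbound} completes the proof.
\end{proof}

At the critical scaling we also need to know that the variance can always be reduced at a smaller cost in energy. The proof is in Appendix \ref{app}.

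\begin{proposition}\label{prop:needle}
At level $\nu=\sigma$, and for every $c>0$, some regular curve gives a strictly smaller value of $\cE(\rho,f+\sigma^2s)+c\,\cV$ than the bridge does.
\end{proposition}

\subsection{Convergence of the minimizers}

Let $\alpha_n\to\infty$, $\nu_n>0$ and $M_n\ge1$. Write $\cJ_n=\cJ_{\alpha_n,\nu_n,M_n}$ and
\[
\kappa_n=\alpha_n\nu_n^2/M_n .
\]
Let $u_n\in\cU$ be any sequence with $\cJ_n(u_n)-\inf_\cU\cJ_n\to0$. Denote its marginals, velocities and path measures by $\rho^n$, $f_n$ and $P^n$.

\begin{theorem}\label{thm:phase}
Suppose that $\nu_n\to\nu\in[0,\infty)$ and $\kappa_n\to\kappa\in[0,\infty]$.

(i) Let $\kappa<\infty$ and $\nu\kappa=0$. Let $(\bar\rho,\bar f)$ be the bridge at the level $\bar\sigma$ given by
\[
\bar\sigma^4=\nu^4+2\kappa .
\]
Then $\rho^n_t\to\bar\rho_t$ narrowly for every $t$, and $\rho^nu_n\to\bar\rho\bar f+\nu^2\nabla\bar\rho$ in distributions. Moreover
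\[
\inf\cJ_n\to\min\cA_{\bar\sigma}+\nu^2(H(\gamma)-H(\rho_0)).
\]

(ii) If $\kappa=\infty$, then $\cI(\rho^n)\to0$, and $\int_0^T\rho^n_t(K)\,dt\to0$ for every compact set $K$.
\end{theorem}
\begin{proof}
(i) By \eqref{split} and \eqref{Jsplit},
\begin{equation}\label{Jn}
\cJ_n(u)=\cA_{\nu_n}(\rho,f)+\nu_n^2\big(H(\rho_T)-H(\rho_0)\big)+\alpha_n\KL(\rho_T\|\gamma)+\kappa_n\frac{M_nG_{M_n}}{\nu_n^2}.
\end{equation}
Test with $u=f+\nu_n^2s$ for a fixed regular curve. The terminal divergence vanishes. The last term has upper limit at most $\kappa\,\cI(\rho)$. For $\kappa=0$ this follows from $MG_M\le\cV$ and \eqref{varbound}, and for $\nu=0$ from the last bound in Proposition \ref{prop:upper}. If $\bar\sigma>0$, choose the bridge at level $\bar\sigma$, which is regular by Proposition \ref{prop:regular}. If $\bar\sigma=0$, choose the bridge at a level $\sigma'>0$, and then let $\sigma'\to0$. In both cases
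\begin{equation}\label{limsup}
\limsup_n\cJ_n(u_n)\le\min\cA_{\bar\sigma}+\nu^2(H(\gamma)-H(\rho_0)).
\end{equation}

By \eqref{Jsplit}, $\cE(\rho^n,u_n)$ is bounded and $\KL(\rho_T^n\|\gamma)\to0$. So the second moments are bounded, and $H(\rho^n_T)$ is bounded below. By \eqref{Jn}, $\cE(\rho^n,f_n)$ is bounded. Hence the curves are uniformly H\"older continuous in $W_2$, and the fluxes have bounded mass. Along a subsequence, $\rho_t^n\to\rho_t$ for all $t$ and $\rho^nf_n\to\rho f$, where $(\rho,f)$ solves the continuity equation from $\rho_0$ to $\gamma$.

If $\kappa>0$, then $\nu_n\to0$, and \eqref{low1} shows that $\cI(\rho^n)$ is bounded. The error term in \eqref{low2} therefore tends to zero. Taking the supremum over $\zeta$ in \eqref{fisher}, we see that the last term of \eqref{Jn} has lower limit at least $\kappa\,\cI(\rho)$. If $\kappa=0$, we discard that term. In both cases lower semicontinuity gives
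\[
\liminf_n\cJ_n(u_n)\ge\cA_{\bar\sigma}(\rho,f)+\nu^2(H(\gamma)-H(\rho_0)).
\]
By \eqref{limsup} and uniqueness, $(\rho,f)=(\bar\rho,\bar f)$, and the whole sequence converges. Finally, $\rho^nu_n=\rho^nf_n+\nu_n^2\nabla\rho^n$.

(ii) Dilate a regular curve at time $t$ by the factor $\lambda(t)=1+Lt(T-t)$. The result is again regular, and for it
\[
\Lambda_L:=\int_0^T\|\Delta\log\rho_t\|_\infty dt\le C\int_0^T\lambda^{-2}dt\to0\quad\text{as }L\to\infty .
\]
Use this curve as a competitor. By \eqref{low1}, Proposition \ref{prop:upper} and \eqref{varbound},
\[
\tfrac12\kappa_n\cI(\rho^n)\le\cJ_n(u_n)\le C_L+C\kappa_n\Lambda_L .
\]
Divide by $\kappa_n$, let $n\to\infty$, and then let $L\to\infty$. This gives $\cI(\rho^n)\to0$. Integrating by parts against the truncation of $x_1$ at $\pm R$ gives $\rho^n_t(\{|x_1|\le R\})\le R\,I(\rho_t^n)^{1/2}$, which proves the last claim.
\end{proof}

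In particular, noise of vanishing size in OT-Flow leaves the optimal transport limit intact when $\alpha\nu^2\to0$, but produces a Schr\"odinger bridge when $\nu$ is of order $\alpha^{-1/2}$. At the level $\nu=\sigma$ considered in \cite{jlz}, we obtain a sharp criterion.

\begin{theorem}\label{thm:threshold}
Let $\nu_n=\sigma$ for all $n$. Then $\KL(P^n\|P^*)\to0$ if and only if $M_n/\alpha_n\to\infty$.
\end{theorem}
\begin{proof}
Apply It\^o's formula to the function $\Phi$ of Proposition \ref{prop:regular}. Together with Girsanov's theorem, this gives
\begin{equation}\label{verify}
2\sigma^2\KL(P^n\|P^*)=\frac12\iint|u_n-v^*|^2\rho^n=\cE(\rho^n,u_n)-\cE^*-\int\Phi(\cdot,T)(\rho_T^n-\gamma).
\end{equation}
If $\alpha_n/M_n$ is bounded, so is $\inf\cJ_n$. Then $\KL(\rho^n_T\|\gamma)\to0$, and $W_2(\rho_T^n,\gamma)\to0$ by Talagrand's inequality. The last integral in \eqref{verify} tends to zero, because $\Phi$ grows at most quadratically.

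If $\alpha_n/M_n\to0$, Theorem \ref{thm:phase}(i) gives $\limsup\cE(\rho^n,u_n)\le\cE^*$. This proves sufficiency.

Conversely, suppose that $\KL(P^n\|P^*)\to0$, and that $\alpha_n/M_n\to c\in(0,\infty]$ along a subsequence. Theorem \ref{thm:phase}(ii) excludes $c=\infty$. Hence $M_n\to\infty$, and $\cE(\rho^n,u_n)\to\cE^*$ by \eqref{verify}.

Drive the processes $X^n$ and $X^*$ by the same initial point and the same noise. Since $v^*$ is Lipschitz,
\[
\E|X^n_T-X^*_T|^2\le C\iint|u_n-v^*|^2\rho^n\to0 .
\]
Thus $\Pi_n\to\Pi_*$ and $w_n\Pi_n\to w_*\Pi_*$ narrowly. For a bounded continuous function $\Theta$ of $(Y,W)$, Young's inequality for $\phi$ reads
\[
\phi_M(w)\ge\Theta\,(w-1)-M^2\big(e^{\Theta/M}-1-\Theta/M\big).
\]
By \eqref{low1},
\[
\liminf_nM_nG_{M_n}(u_n)\ge\sup_\Theta\E_{\Pi_*}\big[\Theta(w_*-1)-\tfrac12\Theta^2\big]=\tfrac12\cV^*,
\]
where $\cV^*$ is the variance for the bridge. So $\liminf\cJ_n(u_n)\ge\cE^*+\frac c2\cV^*$.

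On the other hand, Proposition \ref{prop:upper} gives $\limsup\cJ_n(u_n)\le\cE(\rho,f+\sigma^2s)+\frac c2\cV$ for every regular curve. This contradicts Proposition \ref{prop:needle}.
\end{proof}

\section{A Gaussian example}\label{sec:ex}

The two levels can be checked by hand. Let $d=1$, $\rho_0=\gamma$ and $u=k(t)x$. The variance $S_t$ of $X_t$ satisfies $\dot S=2kS+2\nu^2$. For any weight $a$,
\[
\E\Big[\frac12\int_0^Tu^2dt-a\,\ell_T\Big]=\int_0^T\Big(\frac{\dot S^2}{8S}+\frac{\nu^4+2a\nu^2}{2S}\Big)dt-\frac{\nu^2+a}2\log S_T .
\]
Apart from the common term $\alpha S_T/2$ and a constant, $F_\alpha$ has the same form, with coefficients $\sigma^4$ and $\sigma^2+\alpha$. The system
\[
\nu^4+2a\nu^2=\sigma^4,\qquad\nu^2+a=\sigma^2+\alpha
\]
has exactly the two solutions of Theorem \ref{thm:exact}.

For the values $\sigma=1$ and $\alpha=10$ used in \cite{jlz}, the levels are $\nu_-\approx0.213$ and $\nu_+\approx4.686$, and $|a|\approx10.95$. The uncorrected choice $\nu=\sigma$, $a=\alpha$ selects the marginals of a bridge whose diffusion coefficient is $\sqrt{21}\approx4.58$ instead of $1$.

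\section{Conclusion and discussion}

Whether a likelihood loss for the SBP is feasible depends on the noise used in the simulation. At the noise level of the bridge, the difficulty noted in \cite{jlz} is real: there is no unbiased estimator, and the Monte Carlo loss needs $M\gg\alpha$ paths. At the levels $\nu_\pm$, one path gives an unbiased loss, and the two trained drifts determine the relaxed bridge stably.

Our results concern population losses in continuous time, and we have not run numerical experiments. Since $\nu_+^2\approx2\alpha$, the high-noise simulation is stiff for large $\alpha$. In that regime it may be preferable to combine the low-noise training with the score matching stage of \cite{jlz}. For $\nu=\sigma$ and $M$ comparable to $\alpha$, we have shown that the minimizers miss the bridge, but we have not identified their limit.

\appendix
\section{Missing proofs}\label{app}

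\begin{proof}[Proof of Proposition \ref{prop:dense}]
It suffices to find $u_n\in\cU$ with
\begin{equation}\label{approx}
\sup_tW_2(\rho^n_t,\rho_t)\to0,\qquad\rho^nu_n\to\rho u,\qquad\limsup\cE(\rho^n,u_n)\le\cE(\rho,u).
\end{equation}
Indeed, then $\rho^nf_n\to\rho f$ in distributions. By \eqref{split}, $\cE(\rho^n,u_n)+\nu^2H(\rho_0)$ is a positive combination of $\cE(\rho^n,f_n)$, $\cI(\rho^n)$ and $H(\rho_T^n)$. Each of these is lower semicontinuous, so each converges.

Let $X$ be given by Proposition \ref{prop:known}(a), and put
\[
U_t^R=u(X_t,t)\mathbf 1_{\{|u(X_t,t)|\le R\}},\qquad X^R_t=X_0+\int_0^tU_r^R\,dr+\sqrt2\nu W_t .
\]
Then $\E\sup_t|X^R_t-X_t|^2\to0$ as $R\to\infty$. By It\^o's formula, the marginals of $X^R$ solve the Fokker--Planck equation with the bounded drift $\E[U_t^R\mid X_t^R=x]$. These solutions satisfy \eqref{approx}, the last part by Jensen's inequality. By a diagonal argument we may assume $|u|\le R$.

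Now let $u_n\in\cU$ be mollifications of $u$, so that $|u_n|\le R$ and $u_n\to u$ a.e. The path measures satisfy
\[
4\nu^2\KL(P\|P^n)=\iint|u-u_n|^2\rho\to0 .
\]
Hence $\sup_t\|\rho^n_t-\rho_t\|_{L^1}\to0$, and the fluxes and energies converge. The bound $|X_t^n|\le|X_0|+RT+\sqrt2\nu\sup_r|W_r|$ upgrades this to convergence in $W_2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regular}]
The bridge has the form $\rho_t=a_tb_t$, where $a_t=e^{\sigma^2t\Delta}a_0$ and $b_t=e^{\sigma^2(T-t)\Delta}b_T$, and $\Phi=2\sigma^2\log b_t$ \cite{leonard}. Thus $f=\sigma^2\nabla\log(b_t/a_t)$.

The function $b_0(x)e^{|x|^2/(4\sigma^2T)}$ is a Laplace transform that is finite a.e. It is therefore finite everywhere, smooth and log-convex. The same holds with $a_T$ in place of $b_0$. So $a_0=\rho_0/b_0$ and $b_T=\gamma/a_T$ are smooth and positive, and $a,b$ are smooth on $\R^d\times[0,T]$. It remains to bound the Hessians of their logarithms.

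For $0<t\le T$,
\begin{equation}\label{hess}
\nabla^2\log a_t(y)=-\frac{\mathrm{Id}}{2\sigma^2t}+\frac{\mathrm{Cov}(\pi)}{(2\sigma^2t)^2},\qquad\pi(dx)\propto a_0(x)e^{-|x-y|^2/(4\sigma^2t)}dx .
\end{equation}
By the log-convexity just noted, $\pi\propto e^{-\tilde U-U_2}$ with $\tilde U-U_1$ convex. Let $c_0$ be the modulus of convexity of $U_1$, and let $x_*$ minimize $\tilde U$. Integration by parts gives
\[
c_0\int|x-x_*|^2d\pi\le d+\mathrm{Lip}(U_2)\int|x-x_*|\,d\pi .
\]
So $\mathrm{Cov}(\pi)$ is bounded uniformly in $(y,t)$, and $\nabla^2\log a_t$ is bounded for $t$ away from $0$. In the same way, $\nabla^2\log b_t$ is bounded for $t$ away from $T$.

In particular $\|\nabla^2\log a_0\|\le K$ for some $K$. If $2\sigma^2tK\le1/2$, the Brascamp--Lieb and Cram\'er--Rao inequalities place $\mathrm{Cov}(\pi)$ between the matrices $((2\sigma^2t)^{-1}\pm K)^{-1}\mathrm{Id}$. Then \eqref{hess} gives $\|\nabla^2\log a_t\|\le2K$. The argument for $b_t$ near $T$ is the same.
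\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:needle}]
Let $(\rho,f)$ be the bridge. We vary the noise on a short initial interval, and restore the level $\sigma$ by a dilation and a time change. Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi=1$. For small $|\eta|$ and $\eps>0$, set
\[
\beta(t)=1+\eta\,\psi(t/\eps),\qquad\lambda(t)^2=1+k\,t(T-t),\qquad\tau(t)=\int_0^t\lambda^2\beta .
\]
Choose $k$ so that $\tau(T)=T$. Then $k=-6\eta\eps/T^3+o(\eps)$.

Let $\rho'_{\tau(t)}$ be the dilation of $\rho_t$ by $\lambda(t)$. This is a regular curve, with velocity $f'(\lambda x,\tau)=(\lambda f+\dot\lambda x)/\dot\tau$. Its action is
\[
\cA_\sigma(\rho',f')=\frac12\iint\frac1\beta\Big|f+\frac{\dot\lambda}\lambda x\Big|^2\rho+\frac{\sigma^4}2\int_0^T\beta\,I(\rho_t)\,dt=\cA_\sigma(\rho,f)+\eps\,e(\eta)+o(\eps),
\]
where
\[
e(\eta)=\frac12\int|f(\cdot,0)|^2\rho_0\int_0^1\Big(\frac1{1+\eta\psi}-1\Big)+C_1\eta
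\]
and $C_1$ does not depend on $\eta$. The bridge is optimal, so $e\ge0$. Since $e$ is smooth and $e(0)=0$, it follows that $e(\eta)=O(\eta^2)$. By \eqref{split}, the energy changes by the same amount as the action.

Let $\bar X$ be the flow of Proposition \ref{prop:var} for the curve $(\rho,f)$ and the noise $\nu^2=\sigma^2\beta$, and let $m^\eta_t$ be the corresponding function $m_t$. In the time $\tau$, the process $\lambda\bar X$ is the flow with drift $f'+\sigma^2\nabla\log\rho'$ at level $\sigma$. Since $\lambda(0)=\lambda(T)=1$, the two terminal flow maps coincide. By \eqref{fk} and the Markov property, the variance $\cV'$ of the new curve satisfies
\begin{equation}\label{Vprime}
1+\cV'=\int q_\eps\,m_\eps^\eta,\qquad q_t(x)=\E\Big[\exp\Big(-2\sigma^2\int_t^T\Delta\log\rho(\tilde X_r,r)\,dr\Big)\Big|\tilde X_t=x\Big].
\end{equation}
Here $\tilde X$ has constant noise $\sigma$. So $q$ does not depend on $\eta$ or $\eps$, and it is positive, bounded and jointly continuous.

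Let $\zeta\in C_c^\infty$ or $\zeta\equiv1$. It\^o's formula in \eqref{fk} and the continuity equation give
\[
\frac1\eps\int\zeta\,(m^\eta_\eps-\rho_\eps)\to(1+\eta)\sigma^2\int\big(\Delta\zeta-s_0\cdot\nabla\zeta-2\zeta\Delta\log\rho_0\big)\rho_0=2(1+\eta)\sigma^2\int\zeta\,|s_0|^2\rho_0 ,
\]
where $s_0=\nabla\log\rho_0$. The measures $(m^\eta_\eps-\rho_\eps)/\eps$ are nonnegative, so they converge narrowly. We may therefore test them against $q_\eps$. Subtracting the case $\eta=0$ of \eqref{Vprime}, we obtain
\[
\cV'-\cV^*=\eps\eta K_0+o(\eps),\qquad K_0=2\sigma^2\int q_0|s_0|^2\rho_0>0 .
\]
Altogether, $\cE+c\cV$ changes by $\eps\,(cK_0\eta+O(\eta^2))+o(\eps)$. This is negative if we first fix a small $\eta<0$ and then take $\eps$ small.
\end{proof}

\end{document}
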